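# A short pathwise proof of convergence for scalar stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Melnikov and Valkeila on the almost sure convergence, with a rate, of a scalar Robbins–Monro procedure in discrete, continuous or mixed time. The assumptions are theirs: a contraction condition on the drift, a stochastic exponent tending to zero, and a weighted square integrability condition on the martingale noise. We normalize the error and reverse its sign whenever the drift overshoots the root by more than a fixed normalized amount. The result is bounded, path by path, by its starting value, this fixed amount and the oscillation of one noise integral. The proof needs only the product rule with a factor of finite variation and Doob's inequality for the noise.

**keywords:** stochastic approximation, stochastic exponents, pathwise inequalities, rate of convergence

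**AMS-classification:** 62L20, 60H30

**Contents.** 1 Introduction. 2 Convergence of the procedure (2.1 Deterministic preliminaries, 2.2 The procedure with noise, 2.3 Applications). References. A On the comparison with the Lyapunov method.

## 1 Introduction

**1.** Let $R:\mathbb R\to\mathbb R$ be a Borel function, and let $x^\star$ be the root of

$$R(x)=0. \tag{1.1}$$

When $R$ is observed with errors, one looks for $x^\star$ by the method of Robbins and Monro [13]. Its discrete and continuous versions are both contained in the equation

$$\theta_t=\theta_0-\int_0^t\gamma_sR(\theta_{s-})\,da_s+\int_0^t\gamma_s\,dm_s. \tag{1.2}$$

Here the clock $a$ is predictable and increasing, the gain $\gamma$ is predictable and positive, and the noise $m$ is a locally square integrable martingale.

The main convergence theorem of Melnikov and Valkeila [11, Theorem 2.2] involves a control process $k$ and its stochastic exponent $\mathcal E=\mathcal E(-k\cdot a)$. Suppose that $\mathcal E_t\to0$, that the drift eventually contracts at the rate $k$, and that $\int_0^\infty\mathcal E_s^{-1}\gamma_s^2\,d\langle m,m\rangle_s<\infty$. (These are the conditions **R.1**, **R.2.T** and **M** below.) Then, almost surely, $\theta_t\to x^\star$ and $(\theta_t-x^\star)^2\le C(\omega)\mathcal E_t$. We give a simpler proof of this theorem in its full generality. The results of [11] on asymptotic normality and averaging are not treated here.

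The idea is as follows. The drift moves the normalized error towards zero. If it never jumped across zero, only the noise could increase the error during an excursion away from zero, and the error would be controlled by the oscillation of the noise. The drift can jump across zero, but its jumps are predictable. We may therefore reflect the real line at such a jump, and the reflected noise is again a martingale with the same predictable variance.

Subsection 2.1 contains the deterministic ingredients and subsection 2.2 the proof. In subsection 2.3 we apply the same argument to noise of infinite variance. The appendix compares the proof with the Lyapunov method.

**2.** The model (1.2) is due to Melnikov [9]. It was developed by Melnikov, Rodkina and Valkeila [10] and in [11]; see also [17]. The proof in [11] decomposes the semimartingale $\mathcal E^{-1}(\theta-x^\star)^2$ and applies a convergence theorem for nonnegative semimartingales, which goes back to Robbins and Siegmund [14], Liptser and Shiryaev [8] and Spreij [15]. Lazrieva, Sharia and Toronjadze [7] treat more general equations, also by squaring the error and using convergence sets of nonnegative semimartingales.

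Our argument belongs to an older, discrete time tradition. Blum [1] combined the convergence of the noise series with an analysis of individual paths. The closest work is the proof of Dvoretzky's theorem [3] by Derman and Sacks [2], who multiply each noise term by the sign of the predicted position and then apply a lemma on real sequences. For recent uses of their proof see [16] and [6]. We owe to [2] the idea of a predictable sign followed by a deterministic last exit argument.

In continuous time the sign of the position may change infinitely often on a bounded interval. Our contribution is a different sign, which records only the parity of the number of large overshoots made by the drift. It has finite variation and can be absorbed in the normalizing factor. This gives the pathwise inequality (2.8) for an arbitrary clock $a$, which we have not found in the literature.

## 2 Convergence of the procedure

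### 2.1 Deterministic preliminaries

**1.** Let $a$ be increasing and cadlag with $a_0=0$, and let $a^c$ be its continuous part. A dot denotes integration, as in $(k\cdot a)_t=\int_{(0,t]}k_s\,da_s$. Let $k\ge0$ satisfy $(k\cdot a)_t<\infty$ and $k_t\Delta a_t<1$ for all $t$. The exponent

$$\mathcal E_t:=\mathcal E_t(-k\cdot a)=e^{-(k\cdot a^c)_t}\prod_{s\le t}(1-k_s\Delta a_s)$$

is positive and decreasing. From this formula,

$$\mathcal E_s=(1-k_s\Delta a_s)\,\mathcal E_{s-},\qquad d\mathcal E^{-1/2}=\tfrac12\,\mathcal E^{-1/2}k\,da\quad\text{on }\{\Delta a=0\}. \tag{2.1}$$

The first two assumptions of [11] are the following.

**R.1** $\quad\mathcal E_t\to0$ as $t\to\infty$.

**R.2.T** $\quad$For some finite $T\ge 0$, all $t\ge T$ and all $x\in\mathbb R$,

$$k_t(x-x^\star)^2+\gamma_t^2\,\Delta a_t\,R^2(x)\le2\gamma_t(x-x^\star)R(x).$$

**2.** A function that cannot increase above a level cannot cross that level upwards. We need this familiar fact for functions with jumps.

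**Lemma 2.1** *Let $w$ be a cadlag function of finite variation on $[T,t]$, with $w_T\le c$. If the measure $dw$ is nonpositive on the set $\{s\in(T,t]:w_s>c\}$, then $w_t\le c$.*

**Proof** Suppose that $w_t>c$, and put $\tau=\sup\{s\in[T,t]:w_s\le c\}$. If $w_\tau\le c$, let $J=(\tau,t]$. Otherwise $\tau>T$ and $w_{\tau-}\le c$, and we let $J=[\tau,t]$. In both cases $w>c$ on $J$, while $\int_Jdw\ge w_t-c>0$. This is a contradiction. □

### 2.2 The procedure with noise

**1.** We work on a stochastic basis satisfying the usual conditions. The processes $a$, $k$ and $\gamma>0$ are predictable, the paths of $a$ and $k$ are as in 2.1, and $m$ is a locally square integrable martingale. The procedure $\theta$ is any adapted cadlag solution of (1.2). In particular, its drift integral exists:

$$\int_0^t\gamma_s|R(\theta_{s-})|\,da_s<\infty\quad\text{for all }t. \tag{2.2}$$

The conditions **R.1** and **R.2.T** are understood almost surely, and $T$ may be any finite random time. The third assumption, also almost sure, is

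**M** $\quad A_\infty<\infty$, where $A_t:=\int_0^t\mathcal E_s^{-1}\gamma_s^2\,d\langle m,m\rangle_s$.

Besides the basic properties of integrals, we use two textbook facts (see [5, Chapter I]).

*Product rule.* If $g$ is predictable, cadlag and of finite variation on bounded intervals, and $X$ is a semimartingale, then $d(gX)=g\,dX+X_-\,dg$.

*Doob's inequality.* If $L$ is a locally square integrable martingale with $L_0=0$, then $\mathsf E\sup_tL_t^2\le4\,\mathsf E\langle L,L\rangle_\infty$.

**2.** We can now state and prove the theorem of Melnikov and Valkeila.

**Theorem 2.1** *Under* **R.1**, **R.2.T** *and* **M** *there is an almost surely finite random variable $C$ such that, almost surely,*

$$(\theta_t-x^\star)^2\le C\,\mathcal E_t(-k\cdot a)\quad\text{for all }t\ge0. \tag{2.3}$$

*In particular, $\theta_t\to x^\star$ almost surely.*

**Remark 2.1** *In [11] it is also assumed that $(x-x^\star)R(x)>0$ for $x\ne x^\star$, and that $T$ is a predictable stopping time. We use neither assumption.*

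**Proof** Fix $\varepsilon>0$; the value $\varepsilon=1$ will do. Put

$$X=\theta-x^\star,\qquad p=X_--\gamma R(\theta_-)\Delta a .$$

The predictable process $p$ is the error after the jump of the drift and before the jump of the noise: $X=p+\gamma\Delta m$.

*Step 1: the sign.* Call $s>0$ an *overshoot* if

$$p_sX_{s-}<0\quad\text{and}\quad|p_s|>\varepsilon\,\mathcal E_s^{1/2}.$$

At an overshoot $s\le t$ we have $\gamma_s|R(\theta_{s-})|\Delta a_s=|p_s-X_{s-}|>\varepsilon\,\mathcal E_t^{1/2}$. So overshoots are jump times of $a$, and by (2.2) their number $\nu_t$ in $(0,t]$ is finite. The set $D$ of overshoots is predictable, and hence so is $\nu=(1_D/\Delta a)\cdot a$. Define

$$g=(-1)^{\nu}\,\mathcal E^{-1/2}.$$

This process is predictable, cadlag and of finite variation on bounded intervals. It changes sign exactly at the overshoots, and therefore

$$|g_sp_s|>\varepsilon\quad\Longrightarrow\quad(g_sp_s)(g_{s-}X_{s-})\ge0. \tag{2.4}$$

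*Step 2: the pathwise bound.* Put $N=(g\gamma)\cdot m$ and $w=gX-N$. By the product rule and (1.2), $w$ has finite variation on bounded intervals, with

$$dw=X_-\,dg-g\gamma R(\theta_-)\,da. \tag{2.5}$$

Since $gX=gp+\Delta N$, we also have

$$w=gp-N_-,\qquad\Delta w=gp-g_-X_-. \tag{2.6}$$

From now on in this step $\omega$ is fixed. We claim that

$$dw\le0\quad\text{on the set }\{s>T:\ g_sp_s>\varepsilon\}. \tag{2.7}$$

At a point of this set with $\Delta a>0$, multiply **R.2.T**, taken at $x=\theta_-$, by $\Delta a$. This gives $p^2\le(1-k\Delta a)X_-^2$, which by (2.1) means $|gp|\le|g_-X_-|$. With (2.4) we get $gp\le g_-X_-$, that is, $\Delta w\le0$.

On the rest of the set, $p=X_-$ and $dg=\frac12gk\,da$. There (2.5) and **R.2.T** give

$$gp\,dw=\tfrac12\,g^2\big(kX_-^2-2\gamma X_-R(\theta_-)\big)\,da\le0 .$$

As $gp>0$, this proves (2.7).

Now fix $t\ge T$ and put

$$c=\max(\varepsilon,|g_TX_T|)-\inf_{T\le s\le t}N_s .$$

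Then $w_T\le c$. If $s\in(T,t]$ and $w_s>c$, then $g_sp_s=w_s+N_{s-}>\varepsilon$. So (2.7) allows us to apply Lemma 2.1, and $g_tX_t=w_t+N_t\le c+N_t$. The same argument applies with $-g$ in place of $g$. Together the two bounds give

$$\mathcal E_t^{-1/2}|X_t|\le\max\big(\varepsilon,\ \mathcal E_T^{-1/2}|X_T|\big)+\sup_{T\le s\le t}|N_t-N_s|,\qquad t\ge T. \tag{2.8}$$

*Step 3: the noise is bounded.* Since $g^2=\mathcal E^{-1}$, we have $\langle N,N\rangle=A$. By **M** and a standard result, $N$ has bounded paths. For completeness we include the usual argument. The martingale $L=(1+A)^{-1}\cdot N$ satisfies

$$\langle L,L\rangle_\infty\le\int_0^\infty\frac{dA}{(1+A)(1+A_-)}=1-\frac1{1+A_\infty}\le1 ,$$

so $L^*:=\sup_t|L_t|<\infty$ almost surely by Doob's inequality. By the product rule,

$$N=(1+A)L-L_-\cdot A, \tag{2.9}$$

and hence $\sup_t|N_t|\le(1+2A_\infty)L^*$.

The cadlag path $\mathcal E^{-1/2}X$ is bounded on $[0,T]$. Thus (2.8) gives (2.3) with

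$$C^{1/2}=\varepsilon+\sup_{s\le T}\mathcal E_s^{-1/2}|X_s|+2(1+2A_\infty)L^* .$$

The convergence $\theta_t\to x^\star$ follows from **R.1**. □

**Remark 2.2** *The proof in [11] also shows that $Z=\mathcal E^{-1}X^2$ has a finite limit. This too follows from (2.8). The $L^2$-bounded martingale $L$ converges, so $N$ converges by (2.9). Since $T$ may be replaced in (2.8) by any later time, we get $\limsup Z^{1/2}\le\max(\varepsilon,\liminf Z^{1/2})$. Now let $\varepsilon\to0$ along a sequence.*

**Remark 2.3** *For $m=0$ we obtain the deterministic theorem [11, Theorem 2.1]. If also $T=0$, then letting $\varepsilon\to0$ in (2.8) gives $(\theta_t-x^\star)^2\le\mathcal E_t\,(\theta_0-x^\star)^2$.*

**3.** The following example shows why the sign is needed.

**Example 2.1** *Take $a_t=\lfloor t\rfloor$, $\gamma=1$, $k=0$, $R(x)=2x$ and $\theta_0=0$. Then* **R.2.0** *holds and $\theta_j=-\theta_{j-1}+\Delta m_j$. Let the $\Delta m_j$ be independent, taking the values $\pm1/j$ with equal probabilities. With positive probability, $\Delta m_j=(-1)^j/j$ for all $j\le n$. On this event $|m_j|\le1$ for $j\le n$, whereas $|\theta_n|=\sum_{j\le n}1/j$. So (2.8) is false if $N$ is replaced by the unsigned integral $(\mathcal E^{-1/2}\gamma)\cdot m$.*

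### 2.3 Applications

**1.** Steps 1 and 2 use neither **R.1** nor **M**. The only property of the noise they need is that $\gamma\cdot m$ is a semimartingale. So a maximal inequality for $N$ gives one for the procedure.

**Corollary 2.1** *In the setting of 2.2, assume of the noise only that $m$ and $\gamma\cdot m$ are local martingales. Assume* **R.1** *and* **R.2.T**, *and replace* **M** *by*

$$\mathsf EK<\infty,\qquad K:=\Big(\int_0^\infty\mathcal E_s^{-1}\gamma_s^2\,d[m,m]_s\Big)^{1/2}.$$

*Then the conclusions of Theorem 2.1 hold. If moreover $T=0$, then for each $r\ge1$*

$$\Big\|\sup_t\mathcal E_t^{-1/2}|\theta_t-x^\star|\Big\|_r\le\|\theta_0-x^\star\|_r+2c_r\|K\|_r,$$

*where $c_r$ depends only on $r$.*

**Proof** The process $N=g\cdot(\gamma\cdot m)$ is a local martingale with $N_0=0$ and $[N,N]_\infty=K^2$. The Burkholder–Davis–Gundy inequality (see [8]) gives $\|\sup_t|N_t|\|_r\le c_r\|K\|_r$ for $r\ge1$. For the first claim, use this with $r=1$ in (2.8). For the second, take norms in (2.8) and let $\varepsilon\to0$. □

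**2.** Convergence without second moments is known in discrete time; see Goodsell and Hanson [4] and Nguyen et al. [12]. We illustrate how a rate is read off from the corollary.

**Example 2.2** *Let $\theta_j=\theta_{j-1}-\frac\alpha j\big(R(\theta_{j-1})-\xi_j\big)$ with $\alpha>0$. Suppose that $0<\beta_1\le R(x)/(x-x^\star)\le\beta_2$ for $x\ne x^\star$, and that the $\xi_j$ are martingale differences with $\sup_j\mathsf E|\xi_j|^r<\infty$ for some $r\in(1,2]$. Fix $0<\delta<\min(\alpha\beta_1,\,1-1/r)$, and take*

$$a_t=\lfloor t\rfloor,\qquad m_t=\sum_{j\le t}\xi_j,\qquad\gamma=\frac{\alpha}{1+a_-},\qquad k=\frac{2\delta}{1+a_-}.$$

*Then $\mathcal E_j$ is of exact order $j^{-2\delta}$, so* **R.1** *holds. The condition* **R.2.T** *holds because $2\delta+\alpha^2\beta_2^2/j\le2\alpha\beta_1$ for large $j$. Since $r/2\le1$,*

$$\mathsf EK^r\le\mathrm{const}\cdot\sum_jj^{-r(1-\delta)}\,\mathsf E|\xi_j|^r<\infty .$$

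*Hence $\theta_j-x^\star=O(j^{-\delta})$ almost surely.*

## A On the comparison with the Lyapunov method

**1.** A Lyapunov proof of Theorem 2.1 has three parts.

- Itô's formula is applied to $Z=\mathcal E^{-1}X^2$. To find the canonical decomposition of $Z$, one compensates $[m,m]$ and checks that the cross terms between the jumps of $a$ and of $m$ form a local martingale. The formula is quoted in [11] from [10].
- A convergence theorem for nonnegative semimartingales is applied to $Z$. Its proof needs a localization and the theory of nonnegative supermartingales, and in [7] also a multiplicative decomposition. It is quoted in [11] from [15].
- The filtration is restarted at the stopping time $T$.

If only the bound (2.3) is wanted, the second part can be shortened by Lenglart's domination inequality. The decomposition of $Z$ and a stopping argument are still needed.

The proof in 2.2 has none of these three parts. It is linear in the noise, so no bracket or cross term arises. It introduces no stopping time and uses no convergence theorem for martingales or supermartingales. Its only probabilistic estimate is Doob's inequality, applied to an integral of the noise, and the effect of the drift is settled by Lemma 2.1.

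**2.** Our argument uses the order of the real line. This costs nothing for the theorem of [11], which is scalar, but we make no claim for vector valued procedures, where the quadratic Lyapunov method remains available.
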